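\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}

\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Robust Queueing Heavy-Traffic Limits\\ for Single-Server Queues with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
W.~You recently proposed two Robust Queueing approximations for the mean virtual waiting time of the $GI/GI/1{+}GI$ queue, each a scalar fixed point, and found their limits in underloaded, critically loaded and overloaded heavy traffic.
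We give a short proof of these limits under conditions implied by the original hypotheses: the arrival index of dispersion is bounded and convergent, service times have positive finite variance, and the patience distribution function is continuous, has unbounded support and behaves like $\beta x^k$ at the origin.
The main difficulty is that one approximation is defined through a variance function of a reflected diffusion.
Time reversal and It\^o's formula give an exact identity for this variance, which replaces the backward equations, flow derivatives and penalization of the original proof.
The limits then follow by evaluating a monotone map at the predicted answer or, in overload, on either side of it.
We also reprove the accompanying diffusion limit for the critically loaded queue, from the same functional central limit hypothesis, without martingales or subsequences.
\end{abstract}

\textbf{Keywords:} robust queueing, customer abandonment, heavy traffic, reflected diffusion, time reversal

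\section{Introduction}

When customers are impatient, a long delay drives away some of the work that would have prolonged it.
This feedback changes both the mean and the variance of the work that reaches the server, and it rules out explicit steady-state formulas for most queues.

For the first-come-first-served $GI/GI/1{+}GI$ queue, W.~You \cite{you} approximates the mean stationary virtual waiting time by the solution of a scalar equation $z=\Psi(z)$.
Here $\Psi(z)$ is the supremum, over look-back horizons, of a mean net input plus a multiple of a standard deviation.
There are two such \emph{robust queueing} (RQ) approximations.
The first accounts for abandonment by slowing the arrivals.
The refined one multiplies the variance by a factor $w$ defined through a stationary reflected diffusion.

The analysis in \cite{you} culminates in Theorem~4 there, which gives the limit of the refined approximation in three regimes as patience grows and the load tends to one.
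Theorem~1 there is its counterpart for the first approximation, and Theorem~3 is the process limit from which $w$ arises.
We prove all three at full strength, using no result of \cite{you}.

\subsection{Literature Review}

\paragraph{Robust queueing.}
RQ originates with Bandi, Bertsimas and Youssef \cite{bby}, and its formulation through indices of dispersion is due to Whitt and You \cite{wy}.
The approximations and limit theorems studied here are from \cite{you}, which contains the only earlier proof of the RQ limits that we know.
We keep three devices from that proof: the monotonicity of $\Psi$, used there for uniqueness; the restriction of a supremum to a bounded interval; and the coupling of diffusions through common noise and common quantiles.

\paragraph{Diffusion limits with abandonment.}
Ward and Glynn \cite{wg} obtained a reflected Ornstein--Uhlenbeck limit, and Reed and Ward \cite{rw} a limit with nonlinear drift.
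Lee and Weerasinghe \cite{lw} treated a general patience scaling that includes the polynomial one used here.
Huang, Zhang and Zhang \cite{hzz} formalized the scheme that both \cite{you} and we follow: approximate the abandonment process by an integral of the state, then apply a continuous map.
For the first step we use the Glivenko--Cantelli grid argument on a sequential empirical process of patience times.
Such processes were used for service times by Krichagina and Puhalskii \cite{kp}.

\paragraph{Poisson equations and time reversal.}
The long-run variance of a boundary process is usually found by applying It\^o's formula to a solution of Poisson's equation \cite{zg,gw}.
The function $\psi$ that we use appears for $k=1$ in Mandjes and Spreij \cite[Lemma~3.3]{ms}, and for general $k$ in \cite{you}, where it identifies the long-time limit of $w$.
Splitting a functional of a reversible process into parts that are even and odd under time reversal is also classical \cite{dfgw,lz}.
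Our observation is that these two tools together control $w$ at every finite horizon.

\subsection{Contributions and Organization}

The simplification has three parts.
\begin{itemize}
\item \textbf{An exact variance identity.}
Proposition~\ref{prop:w} bounds $w$ above and below by applying It\^o's formula to three explicit functions.
One coupling estimate supplies the rest of what is needed.
In particular, the underloaded limit depends only on the behavior of $w$ at short times.
\item \textbf{A bracket for the fixed point.}
The fixed point of a nonincreasing map $\Psi$ lies between $z$ and $\Psi(z)$ for every $z$.
This proves Theorem~\ref{thm:RQ} without a priori bounds on the solutions or extraction of subsequences.
\item \textbf{Abandonment through independent sums.}
Over a short interval, abandonment lies between the amounts produced by two constant waiting times.
Chebyshev's inequality handles constant waiting times, and Theorem~\ref{thm:queue} follows.
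\end{itemize}

Section~\ref{sec:prelim} gives the assumptions and a comparison lemma.
Section~\ref{sec:w} treats $w$, Section~\ref{sec:RQ} the RQ limits and Section~\ref{sec:queue} the process limit.
Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:proofs} contains all proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Model}

Customers arrive at rate $\lambda$, service times have mean $1/\mu$ and squared coefficient of variation $c_s^2$, and $\rho\triangleq\lambda/\mu>0$.
Patience times have distribution function $x\mapsto F(\alpha x)$, where $\alpha>0$ will tend to zero.
The RQ approximations depend on the arrival process through $\lambda$ and the index of dispersion $I(t)$, the variance-to-mean ratio of the number of arrivals in $(0,t]$ after time is rescaled to give rate one.

\begin{assumption}\label{ass}
The quantities $I$, $c_s^2$ and $F$ do not depend on $\alpha$, and:
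\begin{enumerate}
\item $I:(0,\infty)\to[0,\infty)$ is bounded, $I(t)\to c_a^2$ as $t\to\infty$, and $0<c_s^2<\infty$;
\item $F$ is continuous, $F(x)<1$ for all $x$, and for some $\beta>0$ and integer $k\ge1$,
\begin{equation}\label{eq:F}
F(x)=\beta x^k+o(x^k),\qquad x\downarrow0.
\end{equation}
\end{enumerate}
\end{assumption}

These conditions follow from Assumptions~1 and~2 of \cite{you} for the heavy-traffic family considered there.
Put $c_x^2\triangleq c_a^2+c_s^2$ and $h\triangleq k/(k+1)$.

\subsection{Reflection with a Polynomial Drift}

Paths are defined on $[0,\infty)$ and are right-continuous with left limits.
Write $e(t)=t$, $\|y\|_T=\sup_{t\le T}|y(t)|$, and $\osc_T(y,\delta)=\sup\{|y(t)-y(s)|:s,t\le T,\ |t-s|\le\delta\}$.
A \emph{regulator} of a path $x\ge0$ is a nondecreasing path $\ell$ with $\ell(0)=0$ and $\int\ind\{x>0\}\,d\ell=0$.
Skorokhod's lemma \cite[Section~13.5]{whitt} says that, if $y(0)\ge0$, the only path $x\ge0$ for which $x-y$ is a regulator of $x$ is
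\[
\Gamma(y)(t)\triangleq y(t)-\inf_{s\le t}\bigl(y(s)\wedge0\bigr).
\]
The formula shows that $\Gamma$ is $2$-Lipschitz in $\|\cdot\|_T$ and that, for nonnegative nondecreasing $g$,
\begin{equation}\label{eq:Gamma}
\Gamma(y-g)\le\Gamma(y)\le2\|y\|_T\ \text{ on }[0,T],
\qquad \osc_T(\Gamma(y),\delta)\le2\osc_T(y,\delta).
\end{equation}

\begin{lemma}[Comparison]\label{lem:Phi}
Let $\beta>0$.
For each path $y$ with $y(0)\ge0$ there is a unique path $x=\Phi_\beta(y)\ge0$ with a regulator $\ell$ such that
\[
x(t)=y(t)-\beta\int_0^tx(s)^k\,ds+\ell(t).
\]
It is continuous if $y$ is, and
\begin{equation}\label{eq:compare}
\Phi_\beta(y_1)-\Phi_\beta(y_2)\le\Gamma(y_1-y_2).
\end{equation}
Hence $\Phi_\beta$ is $2$-Lipschitz in $\|\cdot\|_T$, and $\Phi_\beta(y_1)\le\Phi_\beta(y_2)$ if $y_2-y_1$ is nonnegative and nondecreasing.
\end{lemma}

Existence and continuity of such maps are well known \cite{rw,lw,hzz,you}.
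We include a proof because \eqref{eq:compare} gives continuity and monotonicity together.

\subsection{Road Map}

Table~\ref{tab} compares the two sets of proofs.
Theorem~\ref{thm:RQ} uses Appendices~\ref{pf:Phi}--\ref{pf:RQ}, and Theorem~\ref{thm:queue} uses only Appendices~\ref{pf:Phi} and~\ref{pf:queue}.

\begin{table}[ht]
\centering\small
\caption{The steps of the original proofs and their replacements.}\label{tab}
\begin{tabularx}{\textwidth}{@{}lYY@{}}
\toprule
Step & In \cite{you} & Here\\
\midrule
Bounds on $w$ & Two backward equations, derivatives of reflected flows, penalization, semigroup differentiation and long-time analysis (Appendix~D.7) & It\^o's formula and time reversal\\
\addlinespace
RQ limits & Four auxiliary lemmas, a priori bounds, subsequences and exclusion of zero limiting drift (D.9--D.10) & Evaluation at trial points\\
\addlinespace
Process limit & Stopped martingales, Lenglart's inequality, Skorokhod representation and convergence of Stieltjes integrals (D.5) & Chebyshev's inequality and a Riemann sum\\
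\bottomrule
\end{tabularx}
\end{table}

\section{The Variance-Reduction Function}\label{sec:w}

For $r\in\R$, let $\pi_r$ be the probability density on $[0,\infty)$ proportional to $\exp\{rx-x^{k+1}/(k+1)\}$.
Take a standard Brownian motion $B$ and an independent $Z_r(0)$ with density $\pi_r$.
Let $Z_r=\Phi_1(Z_r(0)+\sqrt2B+re)$, with regulator $L_r$, and set
\begin{equation}\label{eq:Y}
Y_r(t)\triangleq\sqrt2B(t)-\int_0^tZ_r(s)^k\,ds=Z_r(t)-Z_r(0)-rt-L_r(t).
\end{equation}
The variance-reduction function, written $w_{r,k}$ in \cite{you}, is
\[
w_r(t)\triangleq\frac{\Var Y_r(t)}{2t}\quad(t>0),\qquad w_r(0)\triangleq1.
\]

We use one classical fact: a regular one-dimensional diffusion has a symmetric transition density with respect to its speed measure \cite[Section~4.11]{im}, \cite[Chapter~II]{bs}.
The speed measure of $Z_r$ is a multiple of $\pi_r(x)\,dx$.
Thus $Z_r$ is stationary and \emph{reversible}, meaning that $(Z_r(t-s))_{0\le s\le t}$ has the same law as $(Z_r(s))_{0\le s\le t}$.

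Define
\[
\psi_r(x)\triangleq\frac{\pi_r(0)}{\pi_r(x)}\int_x^\infty\pi_r(y)\,dy,\qquad
G_r(x)\triangleq\int_0^x\psi_r(y)\,dy,
\]
and let $\kappa(r)\triangleq\E[\psi_r(Z_r(0))^2]$ and $m(r)\triangleq\E[Z_r(0)^{2k}]$.

\begin{proposition}[Variance identity and bounds]\label{prop:w}
Let $r,r'\in\R$ and $t\ge0$.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:identity}
\Var Y_r(t)=2\kappa(r)t+\E\Bigl[\bigl(Z_r(t)-Z_r(0)\bigr)^2-\bigl(G_r(Z_r(t))-G_r(Z_r(0))\bigr)^2\Bigr],
\end{equation}
and $0<\kappa(r)\le w_r(t)\le2$.
\item The function $m$ is continuous and nondecreasing, and
\begin{equation}\label{eq:modulus}
\Bigl(\sqrt{w_r(t)}-1\Bigr)^2\le\frac t2\,m(r),\qquad
\Bigl(\sqrt{w_r(t)}-\sqrt{w_{r'}(t)}\Bigr)^2\le\frac t2\,|m(r)-m(r')|.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}
Proposition~3 of \cite{you} gives further properties of $w_r$, including $w_r\le1$, strict decrease in $t$, and the limits of $w_r(\infty)$ as $r\to\pm\infty$.
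The limit theorems do not need these properties, and we do not reprove them.
\end{remark}

\section{Heavy-Traffic Limit for Robust Queueing}\label{sec:RQ}

\subsection{The Two Fixed Points}

Fix a robustness parameter $b>0$.
For $a\in\R$ and bounded $q:(0,\infty)\to[0,\infty)$, let
\[
J(a,q)\triangleq\sup_{s\ge0}\bigl\{-as+b\sqrt{s\,q(s)}\bigr\},
\]
where the objective is zero at $s=0$.
Set
\[
\tau\triangleq\Bigl(\frac{c_x^2}{2\mu}\Bigr)^{\frac{k-1}{k+1}}\beta^{\frac2{k+1}},\qquad
\nu\triangleq\Bigl(\frac{c_x^2}{2\mu}\Bigr)^{-\frac k{k+1}}\beta^{-\frac1{k+1}},\qquad
\tilde c_\alpha\triangleq\nu\alpha^{-h}(\rho-1),
\]
and
\[
q_1(s)\triangleq\frac\rho\mu\bigl(I(\lambda s)+c_s^2\bigr),\qquad
q_2(s)\triangleq\frac\rho\mu\Bigl(\frac{I(\lambda s)}{\rho\vee1}+1-\frac1{\rho\vee1}+c_s^2\Bigr)w_{\tilde c_\alpha}(\alpha^{2h}\tau s).
\]
With $p(z)\triangleq1-F(\alpha z)$ and $a(z)\triangleq1-\rho p(z)$, define
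\[
\Psi_1(z)\triangleq J\bigl(a(z)/p(z),\,q_1\bigr),\qquad
\Psi_2(z)\triangleq J\bigl(a(z),\,p(z)q_2\bigr).
\]
The equations $z=\Psi_1(z)$ and $z=\Psi_2(z)$ are the first and refined RQ equations, (15) and (43) in \cite{you}.
For $c_0\in\R$, their critical limits will be described by
\[
\Psi_j^*(x)\triangleq J(\beta x^k-c_0,\,q_j^*),\qquad
q_1^*(u)\triangleq\frac{c_x^2}\mu,\qquad q_2^*(u)\triangleq\frac{c_x^2}\mu\,w_{\nu c_0}(\tau u).
\]

\begin{lemma}[Bracketing]\label{lem:bracket}
Under Assumption~\ref{ass}, each map $\Psi\in\{\Psi_1,\Psi_2,\Psi_1^*,\Psi_2^*\}$ from $[0,\infty)$ to $(0,\infty]$ has a unique fixed point.
It is positive, and for every $z\ge0$ it lies in the closed interval with endpoints $z$ and $\Psi(z)$.
\end{lemma}

\subsection{The Three Regimes}

The case $j=2$ of the next theorem is Theorem~4 of \cite{you}, and the case $j=1$ is Theorem~1 there.

\begin{theorem}[Heavy-traffic limits of the RQ fixed points]\label{thm:RQ}
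Let Assumption~\ref{ass} hold, fix $b,\mu>0$, and let $\lambda=\rho_\alpha\mu$, where $\alpha^{-\gamma}(\rho_\alpha-1)\to c\in\R$ as $\alpha\downarrow0$ for some $\gamma>0$.
For $j\in\{1,2\}$, let $Z_j^\alpha$ be the fixed point of $\Psi_j$.
\begin{enumerate}
\item \textbf{Underloaded.} If $\gamma<h$ and $c<0$, then
\[
(1-\rho_\alpha)Z_j^\alpha\longrightarrow\frac{b^2c_x^2}{4\mu}.
\]
Equivalently, $(-c)\mu\alpha^\gamma Z_j^\alpha$ and the ratio of $Z_j^\alpha$ to the $M/M/1$ mean workload $\rho_\alpha/(\mu(1-\rho_\alpha))$ both tend to $b^2c_x^2/4$.

\item \textbf{Critically loaded.} If $\gamma\ge h$ and $c_0\triangleq c\,\ind\{\gamma=h\}$, then $\alpha^hZ_j^\alpha\to\hat Z_j$, the unique positive solution of
\[
x=\sup_{u\ge0}\Bigl\{(c_0-\beta x^k)u+b\sqrt{u\,q_j^*(u)}\Bigr\}.
\]
For $j=1$, this is the unique positive root of $\beta x^{k+1}-c_0x=b^2c_x^2/(4\mu)$.

\item \textbf{Overloaded.} If $\gamma<h$ and $c>0$, then
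\[
\alpha^{1-\gamma/k}Z_j^\alpha\longrightarrow\Bigl(\frac c\beta\Bigr)^{1/k}
\qquad\text{and}\qquad
\frac{\rho_\alpha}{\rho_\alpha-1}F(\alpha Z_j^\alpha)\longrightarrow1.
\]
\end{enumerate}
\end{theorem}

\section{Heavy-Traffic Limit for the Queue}\label{sec:queue}

We now consider the queues themselves, indexed by $\alpha$, which we usually omit from the notation.
The process $A$ counts arrivals at times $0<T_1<T_2<\cdots$.
The service times $V_i$ and patience times $D_i$ form independent i.i.d.\ sequences with $\E V_i=1/\mu_\alpha$, $\Var V_i=c_s^2/\mu_\alpha^2$ and $\mathbb P(D_i\le x)=F(\alpha x)$.
Customer $i$ is served if $D_i>Z(T_i-)$, where $Z\ge0$ is the virtual waiting time.
Thus
\[
A_0(t)\triangleq\sum_{i\le A(t)}\ind\{D_i>Z(T_i-)\},\qquad
Y(t)\triangleq\sum_{i\le A(t)}V_i\ind\{D_i>Z(T_i-)\}
\]
are the effective arrivals and effective work, and $Z=Z(0)+Y-e+L$, where the idle time $L$ is a regulator of $Z$.

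Let $\lambda_\alpha$ be the arrival rate, $\rho_\alpha=\lambda_\alpha/\mu_\alpha$ and $\varepsilon=\alpha^h$.
Let $\tilde A$, $\tilde A_0$, $\tilde Y$, $\tilde Z$, $\tilde L$ and $\tilde S$ be the images under the scaling $x\mapsto\varepsilon x(\cdot/\varepsilon^2)$ of
\[
A-\lambda_\alpha e,\quad A_0-\lambda_\alpha e,\quad Y-\rho_\alpha e,\quad Z,\quad L\quad\text{and}\quad t\mapsto\sum_{i\le t}(V_i-1/\mu_\alpha).
\]
Weak convergence of paths refers to the Skorokhod $J_1$ topology.
The following is Theorem~3 of \cite{you}.

\begin{theorem}[Diffusion limit]\label{thm:queue}
Suppose that \eqref{eq:F} holds, that $\mu_\alpha\to\mu\in(0,\infty)$ and $\alpha^{-h}(\rho_\alpha-1)\to c\in\R$, and that
\[
(\tilde A,\tilde S,\tilde Z(0))\Rightarrow\bigl(c_aB_a(\mu\,\cdot),\ \mu^{-1}c_sB_s,\ Z^*(0)\bigr)
\]
for independent standard Brownian motions $B_a$ and $B_s$.
Put $X^*(t)\triangleq\mu^{-1}\bigl(c_aB_a(\mu t)+c_sB_s(\mu t)\bigr)$.
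Then $(\tilde Z,\tilde L,\tilde Y,\tilde A_0)\Rightarrow(Z^*,L^*,Y^*,A_0^*)$, where $Z^*\ge0$ and its regulator $L^*$ are the unique solution of
\[
Z^*(t)=Z^*(0)+X^*(t)+ct-\beta\int_0^tZ^*(s)^k\,ds+L^*(t),
\]
and
\[
Y^*(t)=X^*(t)-\beta\int_0^tZ^*(s)^k\,ds,\qquad
A_0^*(t)=c_aB_a(\mu t)-\mu\beta\int_0^tZ^*(s)^k\,ds.
\]
\end{theorem}

\begin{remark}
In \cite{you} the arrivals are also independent of the service and patience times, and $Z^*(0)$ is independent of $(B_a,B_s)$.
Given the joint convergence assumed above, our proof uses neither condition.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The RQ limits require only two-sided bounds on $w$, its continuity in the load, and its behavior at short times.
Reversibility gives the bounds, a coupling gives the other two properties, and monotonicity transfers them to the fixed points.
Like the original results, Theorem~\ref{thm:RQ} describes the approximations and does not bound their error in a given queue.
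For their calibration against the $M/M/1{+}GI$ model and their numerical accuracy, see \cite{you}.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:Phi}}\label{pf:Phi}

\begin{proof}
Fix $T$ and put $M=2\|y\|_T$.
By \eqref{eq:Gamma}, the map $P(x)=\Gamma(y-\beta\int_0^\cdot x^k)$ preserves the set of paths on $[0,T]$ with values in $[0,M]$.
On this set, $\|P(x)-P(x')\|_t\le2\beta kM^{k-1}\int_0^t\|x-x'\|_s\,ds$.
The Picard iterates from $0$ therefore converge uniformly to a solution.
Like the iterates, it is a measurable, nonanticipating function of $y$, and is continuous if $y$ is.

Let $x_1,x_2$ be any solutions for $y_1,y_2$, and put $u=x_1-x_2$ and $d=y_1-y_2$.
Extend all paths by zero to negative times.
Since $\Gamma(d)\ge0$, we need only consider $t$ with $u(t)>0$.
Let $\sigma=\sup\{s\le t:u(s)\le0\}$.
Either $u(\sigma)\le0$ and $u>0$ on $(\sigma,t]$, or $u(\sigma-)\le0$ and $u>0$ on $[\sigma,t]$.
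Write $\sigma'$ for $\sigma$ or $\sigma-$, respectively.
On that interval $x_1>x_2\ge0$, so the regulator of $x_1$ does not increase and $x_1^k\ge x_2^k$.
Hence
\[
u(t)\le u(\sigma')+d(t)-d(\sigma')\le\Gamma(d)(t).
\]
This is \eqref{eq:compare}.
Taking $d=0$ gives uniqueness, so the solutions for different $T$ agree.
Finally, $\|\Gamma(d)\|_T\le2\|d\|_T$, and $\Gamma(d)=0$ when $d$ is nonpositive and nonincreasing.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:w}}

\begin{proof}
\emph{Part 1.}
We drop the subscript $r$.
Since $(x+y)^{k+1}\ge x^{k+1}+y^{k+1}$, we have $\pi(0)\pi(x+y)\le\pi(x)\pi(y)$ for $x,y\ge0$.
Integrating over $y$ gives $0<\psi\le1$.
Thus $G$ is $1$-Lipschitz and $0<\kappa\le1$, which settles the case $t=0$.

Fix $t>0$, and write $\Delta f=f(Z(t))-f(Z(0))$ and $\Delta Z=Z(t)-Z(0)$.
Call a random variable \emph{even} if it is an $L^2$ limit of variables $\int_0^tg(Z(s))\,ds$ with $g\in L^2(\pi)$.
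The even variables form a linear space containing the constants.
Reversing time on $[0,t]$ preserves the law of $Z$, fixes these integrals and changes the sign of $\Delta f$.
So, for Lipschitz $f$, the variable $\Delta f$ has mean zero and is orthogonal to every even variable.

For $f\in C^2[0,\infty)$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\sqrt2\int_0^tf'(Z(s))\,dB(s)=\Delta f-\int_0^t\mathcal Af(Z(s))\,ds-f'(0)L(t),
\end{equation}
where $\mathcal Af=f''+(r-x^k)f'=(\pi f')'/\pi$.
If $f'$ is bounded, the left side has mean zero and variance $2t\int(f')^2\pi$.
We make three choices of $f$.
\begin{itemize}
\item Let $f(x)=\delta(1-e^{-x/\delta})$, so that $f'(0)=1$ and $\mathcal Af\in L^2(\pi)$.
We have $|\Delta f|\le\delta$ and $\int(f')^2\pi=\int e^{-2x/\delta}\pi(x)\,dx\to0$ as $\delta\downarrow0$.
Hence $-\int_0^t\mathcal Af(Z(s))\,ds\to L(t)$ in $L^2$, and $L(t)$ is even.
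By \eqref{eq:Y},
\begin{equation}\label{eq:pyth1}
\Var Y(t)=\E[(\Delta Z)^2]+\Var L(t).
\end{equation}
\item Let $f=G$, so that $f'(0)=1$ and $\mathcal Af=-\pi(0)$ is constant.
Taking variances in \eqref{eq:ito} gives
\begin{equation}\label{eq:pyth2}
2\kappa t=\E[(\Delta G)^2]+\Var L(t).
\end{equation}
\item Let $f(x)=x$.
Then $\sqrt2B(t)$ is $\Delta Z$ plus an even variable, so $\E[(\Delta Z)^2]\le2t$.
\end{itemize}
Subtracting \eqref{eq:pyth2} from \eqref{eq:pyth1} proves \eqref{eq:identity}.
Since $|\Delta G|\le|\Delta Z|$, the expectation in \eqref{eq:identity} lies in $[0,2t]$.
Therefore $\kappa\le w(t)\le\kappa+1\le2$.

\medskip\noindent\emph{Part 2.}
The function $m$ is continuous by dominated convergence.
Let $r>r'$.
The ratio $\pi_r/\pi_{r'}$ is increasing, so every quantile of $\pi_r$ is at least the corresponding quantile of $\pi_{r'}$.
Choose $Z_r(0)\ge Z_{r'}(0)$ using one uniform variable independent of $B$, and drive both diffusions by $B$.
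Lemma~\ref{lem:Phi} gives $Z_r\ge Z_{r'}\ge0$.
As each process is stationary,
\[
\E\bigl[(Z_r(s)^k-Z_{r'}(s)^k)^2\bigr]\le\E\bigl[Z_r(s)^{2k}-Z_{r'}(s)^{2k}\bigr]=m(r)-m(r').
\]
In particular, $m$ is nondecreasing.
Standard deviation is a seminorm bounded by the $L^2$ norm, so \eqref{eq:Y} and Minkowski's inequality give
\[
\Bigl|\sqrt{2t\,w_r(t)}-\sqrt{2t\,w_{r'}(t)}\Bigr|\le\|Y_r(t)-Y_{r'}(t)\|_{L^2}\le t\sqrt{m(r)-m(r')}.
\]
Comparing $Y_r(t)$ with $\sqrt2B(t)$ in the same way gives $|\sqrt{2t\,w_r(t)}-\sqrt{2t}|\le t\sqrt{m(r)}$.
These are the bounds \eqref{eq:modulus} for $t>0$, and both are trivial for $t=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bracket}}

We record two properties of $J$.
\begin{enumerate}
\item[(J1)] Suppose $0<q_-\le q\le q_+$ for constants $q_\pm$.
Then $J(a,q)=\infty$ for $a\le0$, and $b^2q_-/(4a)\le J(a,q)\le b^2q_+/(4a)$ for $a>0$.
\item[(J2)] Suppose $a^{(n)}\to a>0$, the functions $q^{(n)}\ge0$ are uniformly bounded, and $q^{(n)}\to q$ uniformly on compact subsets of $(0,\infty)$.
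Then $J(a^{(n)},q^{(n)})\to J(a,q)$.
\end{enumerate}
For (J1), maximize a quadratic in $\sqrt s$.
For (J2), the objectives for large $n$, and their limit, are negative beyond a common $S$ and vanish at $0$.
They converge uniformly on $[0,S]$ because $\sqrt{s\,q^{(n)}(s)}$ is uniformly small near $0$.

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
By Assumption~\ref{ass} and Proposition~\ref{prop:w}, each of $q_1,q_2,q_1^*,q_2^*$ lies between two positive constants.
In each of the four maps, the first argument of $J$ is continuous, nondecreasing and eventually positive in $z$; for $\Psi_1$, note that $a/p=1/p-\rho$.
The factor $p(z)$ is positive, continuous and nonincreasing.
Hence $\Psi$ is positive and nonincreasing.

Let $z_0$ be the infimum of the $z\ge0$ at which the first argument is positive.
By (J1) and (J2), $\Psi$ is finite and continuous on $(z_0,\infty)$, and $\Psi(z)<z$ for large $z$.
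Just to the right of $z_0$ we have $\Psi(z)>z$.
If $z_0=0$, this holds because $\Psi$ is positive and nonincreasing.
If $z_0>0$, the first argument tends to $0$ as $z\downarrow z_0$, so $\Psi(z)\to\infty$ by (J1).
The intermediate value theorem gives a fixed point $\bar z>z_0$.

If $z\le\bar z$, then $\Psi(z)\ge\Psi(\bar z)=\bar z$, and if $z\ge\bar z$, then $\Psi(z)\le\bar z$.
So $\bar z$ lies between $z$ and $\Psi(z)$, which also proves uniqueness.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:RQ}}\label{pf:RQ}

\begin{proof}
Since $\rho_\alpha\to1$ and $w\le2$, the functions $q_1,q_2$ are bounded uniformly for small $\alpha$.

\medskip\noindent\textbf{Underloaded and critically loaded cases.}
Choose
\[
(\varepsilon,x)=\Bigl(1-\rho_\alpha,\ \frac{b^2c_x^2}{4\mu}\Bigr)\ \text{ in case 1},\qquad
(\varepsilon,x)=(\alpha^h,\hat Z_j)\ \text{ in case 2},
\]
where $\hat Z_j$ is the fixed point of $\Psi_j^*$, and put $z=x/\varepsilon$.
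By Lemma~\ref{lem:bracket}, $\varepsilon Z_j^\alpha$ lies between $x$ and $\varepsilon\Psi_j(z)$.
It therefore suffices to show that $\varepsilon\Psi_j(z)\to x$.
The substitution $s=u/\varepsilon^2$ gives
\[
\varepsilon J(a,q)=J\bigl(a/\varepsilon,\ q(\cdot/\varepsilon^2)\bigr),
\]
so by (J2) we need only find the limits of the two arguments.

In both cases $\varepsilon\to0$ and $\alpha/\varepsilon\to0$.
Hence $p(z)\to1$ and, by \eqref{eq:F},
\[
\frac{a(z)}\varepsilon=\frac{1-\rho_\alpha}\varepsilon+(\beta+o(1))\,x^k\Bigl(\frac{\alpha^h}\varepsilon\Bigr)^{k+1}.
\]
Also, uniformly for $u$ in compact subsets of $(0,\infty)$,
\[
q_1(u/\varepsilon^2)=\frac{c_x^2}\mu+o(1),\qquad
q_2(u/\varepsilon^2)=\frac{c_x^2}\mu\,w_{\tilde c_\alpha}\Bigl(\tau u\Bigl(\frac{\alpha^h}\varepsilon\Bigr)^2\Bigr)+o(1).
\]

In case 1, $\alpha^h/\varepsilon\to0$, so $a(z)/\varepsilon\to1$ and the time argument of $w$ tends to $0$.
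Eventually $\tilde c_\alpha<0$, so $m(\tilde c_\alpha)\le m(0)$.
By the first bound in \eqref{eq:modulus}, the factor $w$ tends to $1$ locally uniformly in $u$.
Thus $\varepsilon\Psi_j(z)\to J(1,c_x^2/\mu)=x$.
The equivalent forms follow from $1-\rho_\alpha\sim(-c)\alpha^\gamma$.

In case 2, $a(z)/\varepsilon\to\beta x^k-c_0$, which is positive by (J1) because $\Psi_j^*(x)=x$ is finite.
Moreover $\tilde c_\alpha\to\nu c_0$.
By the second bound in \eqref{eq:modulus}, $w_{\tilde c_\alpha}(\tau u)\to w_{\nu c_0}(\tau u)$ locally uniformly in $u$.
Thus $\varepsilon\Psi_j(z)\to\Psi_j^*(x)=x$.
For $j=1$ and $x>0$, (J1) shows that $x=\Psi_1^*(x)$ is equivalent to $x(\beta x^k-c_0)=b^2c_x^2/(4\mu)$.

\medskip\noindent\textbf{Overloaded case.}
Fix $x>0$ and put $z=x\alpha^{\gamma/k-1}$.
By \eqref{eq:F}, $a(z)=\alpha^\gamma(\beta x^k-c+o(1))$.
If $\beta x^k<c$, then eventually $\Psi_j(z)=\infty$ by (J1), so $Z_j^\alpha\ge z$ by Lemma~\ref{lem:bracket}.
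If $\beta x^k>c$, then (J1) gives $\Psi_j(z)=O(\alpha^{-\gamma})$.
Thus $\Psi_j(z)/z=O(\alpha^{1-\gamma/h})\to0$, and eventually $Z_j^\alpha\le z$.
Hence $\alpha^{1-\gamma/k}Z_j^\alpha\to(c/\beta)^{1/k}$.
Finally, \eqref{eq:F} gives $F(\alpha Z_j^\alpha)\sim c\alpha^\gamma\sim\rho_\alpha-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:queue}}\label{pf:queue}

\begin{proof}
\textbf{The input without abandonment.}
The process $\bar A(t)\triangleq\varepsilon^2A(t/\varepsilon^2)=\lambda_\alpha t+\varepsilon\tilde A(t)$ converges in probability to $\mu t$, uniformly on bounded intervals.
Put
\[
X\triangleq\tilde A/\mu_\alpha+\tilde S\circ\bar A,\qquad
y\triangleq\tilde Z(0)+X+\varepsilon^{-1}(\rho_\alpha-1)e.
\]
Composition with a nonnegative nondecreasing time change is $J_1$-continuous at pairs of continuous paths \cite[Theorem~13.2.1]{whitt}.
Hence $(\tilde A,X,y)\Rightarrow(c_aB_a(\mu\,\cdot),X^*,y^*)$, where $y^*\triangleq Z^*(0)+X^*+ce$.

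Let the weights $\xi_i$ be either $1$ or $V_i$, and put $\theta_\xi=\mu\lim_{\alpha\downarrow0}\E\xi_i$, so that $\theta_1=\mu$ and $\theta_V=1$.
Define
\[
K_\xi(t)\triangleq\varepsilon\sum_{i\le A(t/\varepsilon^2)}\xi_i\ind\{\varepsilon D_i\le\tilde Z(\varepsilon^2T_i-)\},\qquad
R_\xi(t,x)\triangleq\varepsilon\sum_{i\le A(t/\varepsilon^2)}\xi_i\ind\{\varepsilon D_i\le x\}.
\]
Thus $K_\xi$ measures the actual abandonment, and $R_\xi(\cdot,x)$ the abandonment at a constant scaled waiting time $x$.
By definition,
\begin{equation}\label{eq:balance}
\tilde A_0=\tilde A-K_1,\qquad\tilde Y=X-K_V,\qquad\tilde Z=y-K_V+\tilde L=\Gamma(y-K_V).
\end{equation}

\medskip\noindent\textbf{Constant waiting times.}
Fix $x,v\ge0$.
Since $k(1-h)=h$, \eqref{eq:F} gives $\mathbb P(\varepsilon D_i\le x)=\varepsilon(\beta x^k+o(1))$.
The sum $\varepsilon\sum_{i\le v/\varepsilon^2}\xi_i\ind\{\varepsilon D_i\le x\}$ has i.i.d.\ terms.
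Its mean tends to $\theta_\xi\beta x^kv/\mu$, and its variance is at most $v\,\E[\xi_i^2]\,\mathbb P(\varepsilon D_i\le x)\to0$.
The sum is nondecreasing in $v$ and $\bar A(t)\to\mu t$, so $R_\xi(t,x)\to\theta_\xi\beta x^kt$ in probability.
Now $R_\xi$ is nondecreasing in each variable and its limit is continuous.
Squeezing between the points of a finite grid gives, for all $T,M>0$,
\[
\eta\triangleq\max_{\xi}\ \sup_{t\le T,\,x\le M}\bigl|R_\xi(t,x)-\theta_\xi\beta x^kt\bigr|\longrightarrow0\quad\text{in probability}.
\]

\medskip\noindent\textbf{Actual waiting times.}
Work on the event $\{2\|y\|_T\le M\}$, where $\|\tilde Z\|_T\le M$ by \eqref{eq:Gamma} and \eqref{eq:balance}.
For $s\le t\le T$, let $x_-$ and $x_+$ be the infimum and supremum of $\tilde Z$ on $[s,t]$.
Each customer with $\varepsilon^2T_i\in(s,t]$ sees a scaled waiting time in $[x_-,x_+]$.
So $K_\xi(t)-K_\xi(s)$ lies between the increments of $R_\xi(\cdot,x_-)$ and $R_\xi(\cdot,x_+)$, and
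\begin{equation}\label{eq:sandwich}
\theta_\xi\beta x_-^k(t-s)-2\eta\le K_\xi(t)-K_\xi(s)\le\theta_\xi\beta x_+^k(t-s)+2\eta.
\end{equation}
The upper bound with $\xi=V$, together with \eqref{eq:Gamma}, shows that for $n\ge1$,
\[
\osc_T(\tilde Z,T/n)\le2\bigl(\osc_T(y,T/n)+\beta M^kT/n+2\eta\bigr).
\]
The integral $\theta_\xi\beta\int_s^t\tilde Z^k$ satisfies the bounds \eqref{eq:sandwich} without the terms $2\eta$.
Put $H_\xi\triangleq K_\xi-\theta_\xi\beta\int_0^\cdot\tilde Z^k$.
Splitting $[0,t]$ into $n$ equal intervals gives
\[
\|H_\xi\|_T\le\theta_\xi\beta kM^{k-1}T\,\osc_T(\tilde Z,T/n)+2n\eta.
\]
Because $y$ has a continuous weak limit, $\|y\|_T\Rightarrow\|y^*\|_T$ and $\osc_T(y,T/n)\Rightarrow\osc_T(y^*,T/n)$, and the last variable tends to $0$ as $n\to\infty$.
Letting $\alpha\downarrow0$, then $n\to\infty$, and then $M\to\infty$ shows that $\|H_\xi\|_T\to0$ in probability.

\medskip\noindent\textbf{The limit.}
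By \eqref{eq:balance}, $\tilde Z=\Phi_\beta(y-H_V)$.
Convergence in $J_1$ to a continuous path is locally uniform, so Lemma~\ref{lem:Phi} makes $\Phi_\beta$ continuous at such paths.
The continuous mapping theorem gives $\tilde Z\Rightarrow\Phi_\beta(y^*)=Z^*$ and $K_\xi\Rightarrow\theta_\xi\beta\int_0^\cdot(Z^*)^k$ for both weights, jointly with $(\tilde A,X,y)$.
All these limits are continuous, so \eqref{eq:balance} gives the joint convergence of $(\tilde Z,\tilde L,\tilde Y,\tilde A_0)$.
Uniqueness of $(Z^*,L^*)$ is part of Lemma~\ref{lem:Phi}.
\end{proof}

\end{document}
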